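\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{\bf Permutation Tests for Extracted Communities in Networks with Arbitrary Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extraction algorithm returns dense sets of nodes whether or not the network has communities. A common safeguard is to compare these sets with permuted networks that have the same degrees. Little is known about the threshold or the power of this test, because the edges of a permuted network are dependent. We prove that for \emph{every} degree sequence, the edges inside any set $S$ satisfy the Chernoff bound of independent edges at bounded tilts, up to a factor $1+\eps$ and an additive $O(|S|)$ in the exponent. A conditional form of this bound gives a test that uses a fixed number of permutations and has finite-sample family-wise level over all subsets of the $n$ nodes. It is therefore valid after any extraction algorithm.

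We also establish its power. Whatever the unknown degree parameters, a community with a fixed odds ratio and a small share of each degree class is retained once its Kullback--Leibler information exceeds $(1+2\eps)|S|\log(n/|S|)$. The leading constant cannot be improved, even when the parameters are known. In a degree corrected block model with outliers and a growing number of communities, under mild further conditions, the test retains all communities above this threshold while controlling the probability of retaining any false one.
\end{abstract}

\section{Introduction}

Community detection is often applied to networks in which the number of communities is unknown and many nodes belong to none. Extraction methods \citep{zhao,lanci,chen} are designed for this situation, and they search for one tight set of nodes at a time. A network without communities also has tight sets, so each of these methods needs a rule for deciding which of its outputs are real.

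One family of rules uses permutation. The edges are shuffled, usually with the degrees held fixed \citep{maslov,kojaku}, and a set is kept if it is denser than shuffling can explain. \citet{chen} filter the output of their $L_0$-penalized Laplacian by a permutation test. They find that it works well and leave its theory as an open problem. Exchangeability gives the level of a permutation test when the whole network is null \citep{besag}. It does not tell us how large the critical value is, which communities survive, or what happens to false sets when true ones are present. For independent observations, the study of critical values and power goes back to \citet{hoeffding}.

A second family of rules uses a model with independent edges. \citet{acv} found the sharp boundary for detecting a small community in an Erd\H{o}s--R\'enyi graph, and \citet{bogerd} extended it to inhomogeneous graphs. When the edge probabilities $\theta_i\theta_j$ are unknown, the latter test uses the community size $r$ and requires $(\theta_{\max}/\theta_{\min})^2=o(\min\{r^{2/3},n\theta_{\min}^2/r\})$. These results are asymptotic and concern a single community.

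The obstacle to a theory of permutation tests is the uniform random graph with given degrees. Precise local estimates are known for nearly regular degrees \citep{lw}, for degree parameters with bounded ratios and sufficient density \citep{bh,im}, and when the $d_{\max}$ largest degrees carry a vanishing fraction of the total \citep{go}. For general degrees one can compare the whole graph with an independent-edge model, as \citet{barvinok} does for bipartite graphs and \citet{mehrdad} for strictly graphical sequences. The error terms in these comparisons are of order $n\log n$ or larger in the exponent. A community $S$ at the detection boundary carries information of order only $|S|\log(n/|S|)$, so they say nothing about small communities.

We prove a comparison with independent edges whose cost is $O(|S|)$. It makes no assumption on the degrees and preserves the leading constant of the Chernoff exponent. For $|S|=o(n)$ its cost is negligible beside the cost $\log\binom{n}{|S|}$ of searching for $S$. An ordinary permutation p-value from $L$ networks is at least $1/L$, whereas our bound certifies p-values as small as $n^{-|S|}$ with $L$ fixed. We use it to obtain level, power and false community guarantees, which answer the question of \citet{chen} for degree-preserving permutations. Section~\ref{sec:meth} describes the test, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The Appendix contains all proofs.

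\section{Method and Algorithm}
\label{sec:meth}

Let $G$ be a simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$ and degree sequence $D$. For nonempty $S\subset V$, let $E(S)$ be the number of edges inside $S$, let $W(S)=2E(S)$, and let $V(S)$ be the total degree of $S$. An \emph{array} is a family of numbers indexed by unordered pairs of distinct nodes, and $\ip{t}{q}=\sum_{i<j}t_{ij}q_{ij}$. An array is \emph{supported on $S$} if it vanishes unless both nodes lie in $S$. The indicator of these pairs is $\one_S$. The log moment generating function of independent edges with probabilities $q$ is
\[
\Phi_q(t)=\sum_{i<j}\log\left(1-q_{ij}+q_{ij}e^{t_{ij}}\right).
\]

A \emph{permutation} of $G$ is a uniformly random simple graph with degree sequence $D$. We write $\mu_{ij}$ for the probability that it contains $ij$. \citet{chen} shuffle edges without preserving degrees. We preserve them because otherwise a group of hubs can be significant in a network with no communities.

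\subsection{A penalized significance criterion}

Fix $0<\gamma_0\le\gamma$, $0<\eps\le1$, $\eta>0$ and a power of two $L\ge2$. Put $A^1=A$, let $A^2,\dots,A^L$ be independent permutations of $G$, and let $\bar A=L^{-1}\sum_lA^l$. Define
\begin{align}
\ell(S)&=\max_{\gamma_0\le u\le\gamma}\left\{uE(S)-\Phi_{\bar A}(u\one_S)\right\},\label{ell}\\
\Psi(S)&=\frac{\ell(S)}{1+\eps}-|S|\left(\log\frac n{|S|}+\eta\right).\label{Psi}
\end{align}
The score $\ell(S)$ is the log likelihood ratio for multiplying the odds inside $S$ by $e^u$, computed as if the edges were independent with means $\bar A$. The second term of $\Psi$ is an $L_0$ penalty that pays for the selection of $S$.

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{Permutation filter}
\label{alg}
\begin{algorithmic}
\REQUIRE $G$, a level $\alpha$, and candidate sets from any extraction algorithm
\STATE Draw $L-1$ independent permutations of $G$ and form $\bar A$.
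\STATE Compute $\Psi(S)$ for each candidate $S$.
\RETURN the candidates with $\Psi(S)>\log(1/\alpha)$.
\end{algorithmic}
\end{algorithm}

The maximization in (\ref{ell}) is one-dimensional and concave. \citet{openai} gives an exact sampler of permutations, with expected polynomial running time for every degree sequence. We say that $S$ \emph{passes} if $\Psi(S)>\log(1/\alpha)$.

\subsection{Re-extraction, and a test from one permutation}

We write $L=\infty$ for the criterion with $\mu$ in place of $\bar A$. It can be used in the scheme of \citet{chen}: run the extraction algorithm on $N$ permutations, record the largest $\Psi$ found in each, and rank $\Psi(S)$ among these values. We call this the \emph{re-extraction test}.

At the other extreme, draw one permutation $G'$. Let $r(S)$ and $b(S)$ count the edges inside $S$ that belong only to $G$ and only to $G'$, respectively. Keep $S$ if $r(S)>b(S)$ and
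\begin{equation}\label{sign}
\frac{\{r(S)-b(S)\}^2}{2\{r(S)+b(S)\}}>|S|\left(\log\frac n{|S|}+6\right)+\log\frac1\alpha .
\end{equation}

\section{Theoretical Properties}
\label{sec:theory}

The main inequalities hold for a class of laws that includes every permutation law.

\begin{definition}
A random graph is \emph{degree-constrained} if its law is supported on the simple graphs with one fixed degree sequence, and is proportional there to $\prod_{ij\in G}w_{ij}$ for some weights $w_{ij}\ge0$.
\end{definition}

This class contains every independent-edge model conditioned on its degrees, provided no edge is certain. It also contains uniform binary tables with given margins and structural zeros.

\begin{theorem}\label{chernoff}
Let $A$ be degree-constrained with mean $\mu$. Let $t$ be supported on $S$ with $\|t\|_\infty\le\gamma$. For every $0<\eps\le1$,
\[
\E\exp\left\{\frac{\ip tA-\Phi_\mu(t)}{1+\eps}\right\}\le\exp\left(\frac{C_\gamma|S|}{\eps}\right),
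\qquad C_\gamma=16(11+\gamma)e^{3\gamma}.
\]
\end{theorem}

For independent edges and $\eps=0$ the left side equals one, which is the identity behind the Chernoff bound. Thus the $n$ degree constraints cost only a constant per node of $S$, although $S$ may span of order $|S|^2$ edges. Neither $n$ nor the degrees appear in the bound. A factor exponential in $|S|$ is unavoidable in this generality: take a uniform perfect matching of a disjoint union of four-cycles, with $t=\pm\gamma$ alternating around each cycle.

The theorem is derived from the following conditional version.

\begin{theorem}\label{copies}
Let $L$ be a power of two, and let $A^1,\dots,A^L$ be independent copies of a degree-constrained graph with average $\bar A$. If $t$ is supported on $S$ and $\|t\|_\infty\le\gamma$, then
\[
\E\left(e^{\ip t{A^1}}\,\middle|\,\bar A\right)\le\{25\cosh(\gamma/2)\}^{(L-1)|S|}\,e^{\Phi_{\bar A}(t)} .
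\]
\end{theorem}

These inequalities control all sets at once, with no asymptotics.

\begin{theorem}\label{level}
Suppose that $G$ is uniform given its degree sequence, which may be arbitrary. The following hold conditionally on $D$.
\begin{enumerate}
\item[(a)] Let $L<\infty$ and $\eta\ge(4+\gamma)L$, or let $L=\infty$ and $\eta\ge C_\gamma/\eps+2$. Then $\Pb(\max_S\Psi(S)>x)\le e^{-x}$ for all $x\ge0$.
\item[(b)] The probability that some set is kept by (\ref{sign}) is at most $\alpha$.
\item[(c)] With probability at least $1-1/n$, every $S$ with $V(S)>0$ satisfies
\[
\left|\frac{W(S)}{V(S)}-\frac{\E W(S)}{V(S)}\right|\le24\sqrt{\frac{|S|\log(en/|S|)}{V(S)}} .
\]
\end{enumerate}
\end{theorem}

By (a), Algorithm~\ref{alg} has family-wise level $\alpha$ however the candidates were chosen. Applied to a permutation, (a) also bounds the critical value of the re-extraction test for every observed graph and every algorithm. Part (c) bounds the null fluctuations of the tightness criterion of \citet{chen}.

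To study power we use the logistic form of the degree corrected stochastic block model (DCSBM).

\begin{definition}\label{model}
Let $\theta_1,\dots,\theta_n>0$, let $G_1,\dots,G_K$ be disjoint subsets of $V$, and let $g_k\in[\gamma_0,\gamma]$. In the \emph{logistic DCSBM with outliers}, edges are independent with probabilities $P_{ij}$. The odds $P_{ij}/(1-P_{ij})$ are $e^{g_k}\theta_i\theta_j$ if $i,j\in G_k$, and $\theta_i\theta_j$ otherwise. Nodes outside $\bigcup_kG_k$ are outliers.
\end{definition}

The null law $\Pb_0$, with $K=0$, is the $\beta$-model \citep{cds}. Its edge probabilities are $p_{ij}=\theta_i\theta_j/(1+\theta_i\theta_j)$, and it is uniform given $D$. Put
\[
v(S)=\sum_{ij\subset S}p_{ij}(1-p_{ij}),\qquad
I(S)=\sum_{ij\subset S}\mathrm{KL}\big(\mathrm{Ber}(P_{ij})\,\|\,\mathrm{Ber}(p_{ij})\big).
\]
From now on $n\to\infty$. The model may depend on $n$, while $\alpha,\gamma_0,\gamma,\eps,\eta,L$ are fixed. The threshold of interest is
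\begin{equation}\label{thr}
I(S)\ge(1+2\eps)\,|S|\log(n/|S|).
\end{equation}
For $a\in\mathbb Z$, call $V_a=\{i:2^a\le\theta_i<2^{a+1}\}$ a \emph{degree class}.

\begin{theorem}\label{power}
Let $K=1$ and let $\theta$ be arbitrary. Suppose that $G_1$ satisfies (\ref{thr}), and that $|G_1\cap V_a|/|V_a|=o(\log^{-2}n)$ uniformly over nonempty degree classes. If $8e^{3\gamma}/\eps\le L\le\infty$, then $\Psi(G_1)\to\infty$ in probability.
\end{theorem}

So with probability tending to one $G_1$ passes, and in the re-extraction test with $N$ fixed it receives the smallest possible p-value. There is no condition on sparsity or on the ratios of the degrees. Bounded average degree, power laws of any exponent and edge probabilities near one are all allowed. Some condition on the share of $G_1$ is needed, since for $G_1=V$ the model is itself null.

The leading constant in (\ref{thr}) is optimal. Take all $\theta_i$ equal, and let $G_1$ be a uniformly random set of size $\lfloor n^a\rfloor$, where $0<a<2/3$ and $|G_1|p_{12}\asymp\log n$. If $I(G_1)\le(1-\eps)|G_1|\log(n/|G_1|)$, then every test of $\Pb_0$ is asymptotically powerless, even with known parameters \citep{acv}. No filter of family-wise level $\alpha$ can then keep $G_1$ with probability above $\alpha+o(1)$.

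We finally let true and false communities occur together. Write $m_i=\sum_{j\ne i}p_{ij}$, $\theta(S)=\sum_{i\in S}\theta_i$ and $\Theta=\theta(V)$, and assume the following.
\begin{enumerate}
\item[(B1)] $m_i\ge\delta\theta_i\Theta$ for all $i$ and a constant $\delta>0$.
\item[(B2)] $\min_im_i/\log n\to\infty$.
\item[(B3)] $\max_k\theta(G_k)=o(\Theta)$ and $\max_k|G_k|=o(n)$.
\end{enumerate}
Given (B2), condition (B1) holds whenever the $p_{ij}$ are bounded away from one. It does not require bounded degree ratios.

Call $S$ \emph{$c$-false} if the pairs in $S$ that lie in a common community contribute at most $c\,v(S)$ to $v(S)$. Sets of outliers are examples, as are sets spread thinly over many communities. Given a sequence $\xi_n\to0$, say that $S$ \emph{approximates} $G_k$ if $|S\triangle G_k|\le\xi_n|G_k|$ and $v(S\cup G_k)-v(S\cap G_k)\le\xi_nv(G_k)$.

\begin{theorem}\label{strong}
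Assume (B1)--(B3), with any $K$, and let $8e^{3\gamma}/\eps\le L<\infty$. There are $c_0,\eta_0>0$, depending only on $L,\eps,\gamma_0,\gamma$, such that for $\eta\ge\eta_0$ both of the following hold with probability at least $1-\alpha-o(1)$.
\begin{enumerate}
\item[(a)] No $c_0$-false set passes.
\item[(b)] For every $G_k$ satisfying (\ref{thr}), every set that approximates $G_k$ passes.
\end{enumerate}
\end{theorem}

The filter uses no knowledge of $K$, $\theta$ or the community sizes. Outliers may form almost all of the network, and communities below the threshold may be present.

\section{Conclusion and Discussion}
\label{sec:disc}

Fixing the degrees of a random graph costs at most $O(|S|)$ in a nearly sharp Chernoff bound for the edges inside $S$, for every degree sequence. A fixed number of permutations therefore gives a filter that is valid after any extraction algorithm and comes within a factor $1+2\eps$ of the scan threshold.

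The results have limits. They concern which sets pass, and do not show that an efficient algorithm can find a community near (\ref{thr}). The power results assume log odds ratios in a fixed interval. Our constants are not optimized, and we report no numerical study. Finally, false sets are controlled for all degree sequences under the null, but only under (B1)--(B3) when communities are present. If communities contain a constant fraction of all edges, permutation can lower the density among the outliers by a constant factor. Treating that case by removing communities before permuting remains open.

\section{Appendix}

Throughout, $s=|S|$. We begin with four lemmas on degree-constrained graphs. In the first two, $B$ is an $s\times m$ matrix whose columns $b_j$ are each a sum of two signed standard basis vectors, possibly at the same coordinate. We put $N(y)=|\{\zeta\in\{\pm1\}^m:B\zeta=y\}|$. The induction in the next proof adapts an argument of \citet{ci} for Eulerian orientations.

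\begin{lemma}\label{mode}
If $N(0)>0$, then $N(y)\le2^sN(0)$ for every $y$.
\end{lemma}

\begin{proof}
We first show, without assuming $N(0)>0$, that
\begin{equation}\label{four}
N(y)\le N(0)\qquad\text{for }y\in4\mathbb Z^s .
\end{equation}
Suppose $N(y)>0$. Regard the columns as the edges of a multigraph, each with two signed ends. All degrees are even because $y$ is even. In each component follow an Euler tour, choosing the signs $\zeta_j$ so that consecutive ends cancel. On that component $B\zeta$ then vanishes except at the starting node, where it is $0$ or $\pm2$. Changing one sign changes the coordinate sum over the component by a multiple of four. Comparison with $y$ shows that the remaining entry is $0$. Hence $N(0)\ge1$.

Now use induction on $m$, the case $m=0$ being trivial. Let $N_J$ be the count that uses only the columns in $J$. Classify the pairs $(\zeta,\zeta')$ with $B\zeta=y$ and $B\zeta'=-y$ by the set $J$ on which they differ. This gives
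\[
N(y)^2=\sum_JN_J(y)N_{J^c}(0).
\]
The same identity holds at $y=0$. The term with $J^c=\emptyset$ is $N(y)$, and the induction hypothesis applies to the other terms. So $N(y)^2-N(y)\le N(0)^2-N(0)$. Both counts are at least one, and (\ref{four}) follows.

For general $y$ with $N(y)>0$, subtracting a solution of $B\zeta=0$ shows that $y/2$ is an integer combination of columns. By linear algebra over $\mathbb F_2$, we have $y/2\equiv\sum_{j\in J}b_j\pmod2$ for some $J$ with $|J|\le s$. Flipping the signs in $J$ maps the solutions of $B\zeta=y$ injectively to solutions with right side $y+2\sum_{j\in J}\pm b_j$. There are at most $2^s$ such right sides, and all lie in $4\mathbb Z^s$. Apply (\ref{four}).
\end{proof}

\begin{lemma}\label{tilt}
Let $N(0)>0$ and let $\zeta$ be uniform on the solutions of $B\zeta=0$. If $|h_j|\le\gamma$ for all $j$, then
\[
\E e^{\sum_jh_j\zeta_j}\le(25\cosh\gamma)^s\prod_j\cosh h_j .
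\]
\end{lemma}

\begin{proof}
Let $Q_h$ make the signs independent with $Q_h(\zeta_j=1)=e^{h_j}/(2\cosh h_j)$. We must bound $Q_h(B\zeta=0)/Q_0(B\zeta=0)$ by $(25\cosh\gamma)^s$. Put $Z=B(\one+\zeta)/2\in\mathbb Z^s$ and $\Delta=\det(I+BB^T)$.

Under $Q_0$, add to $Z$ an independent uniform point of $[0,1]^s$. The sum has differential entropy equal to the entropy of $Z$, and covariance at most $(I+BB^T)/4$. The Gaussian maximizes entropy, so some value of $Z$ has probability at least $(\pi e/2)^{-s/2}\Delta^{-1/2}$. Lemma~\ref{mode} gives
\[
Q_0(B\zeta=0)\ge(2\pi e)^{-s/2}\Delta^{-1/2}.
\]

The characteristic function of $(1+\zeta_j)/2$ at $2\pi u$ has squared modulus $1-\sin^2(\pi u)/\cosh^2h_j$. By Fourier inversion,
\[
Q_h(B\zeta=0)\le\int_{[0,1]^s}\exp\Big\{-\sum_j\frac{\sin^2(\pi b_j^Tx)}{2\cosh^2\gamma}\Big\}\,dx .
\]
Split the domain into $3^s$ cubes of side $1/3$. On one cube, with centre $x_0$, each $b_j^Tx$ lies in an interval $[k/3,(k+2)/3]$ with $k\in\mathbb Z$. It is therefore within $2/3$ of a fixed integer $z_j$. We have $\sin^2(\pi u)\ge27u^2/16$ for $|u|\le2/3$, and $\|x-x_0\|^2\le s/36$. With $a=27/(32\cosh^2\gamma)<1$, the cube contributes at most
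\[
e^{s/36}\int_{\mathbb R^s}e^{-a\|x-x_0\|^2-a\|B^Tx-z\|^2}dx\le e^{s/36}(\pi/a)^{s/2}\Delta^{-1/2}.
\]
The determinants cancel in the ratio, and $3e^{1/36}(32\pi/27)^{1/2}(2\pi e)^{1/2}<25$.
\end{proof}

The next proof decomposes the difference of two graphs into alternating trails, a device from the analysis of Markov chains \citep{ktv,mcq}. We cut the trails at $S$, so that only $s$ of the degree constraints remain. For $a\ne b$ put $X_{ab}=\sum_{u\ne a,b}A_{au}(1-A_{bu})$.

\begin{lemma}\label{two}
Let $A,A'$ be independent copies of a degree-constrained graph with degrees $d_i$.
\begin{enumerate}
\item[(a)] If $h$ is supported on $S$ and $\|h\|_\infty\le\gamma$, then
\[
\E\big(e^{\ip h{A-A'}}\mid A+A'\big)\le(25\cosh\gamma)^s\prod_{ij:\,A_{ij}\ne A'_{ij}}\cosh h_{ij}.
\]
\item[(b)] Let $d_a\ge1$, and let $X=X_{ab}$ or $X=\sum_uc_uA_{au}$ with $c_u\in[0,1]$. Then $\Pb(|X-\operatorname{med}X|>x)\le16n^2e^{-x^2/(32d_a)}$ for $x\ge0$.
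\end{enumerate}
\end{lemma}

\begin{proof}
Colour a pair red if it is an edge of $A$ only, and blue if it is an edge of $A'$ only. The product of the weights of the two graphs depends only on $A+A'$. Given $A+A'$, the colouring is therefore uniform among those with equal red and blue degree at every node.

At each node outside $S$, match the red edges to the blue edges uniformly at random, and reveal the matched pairs without their colours. The number of such matchings is the same for every balanced colouring. So the colouring remains uniform among the balanced ones in which matched edges have different colours.

The matchings join the coloured edges into closed trails that avoid $S$, and trails that have both ends in $S$ and no interior node in $S$. Each trail has two alternating colourings, and the closed trails do not affect the balance. Encode the colouring of the $j$th remaining trail by $\zeta_j=\pm1$. It contributes $\zeta_jb_j$ to the red-minus-blue degrees on $S$, where $b_j$ is a sum of two signed basis vectors. Thus $\zeta$ is uniform on the nonempty set $\{B\zeta=0\}$. Every coloured pair inside $S$ is a trail by itself, so (a) follows from Lemma~\ref{tilt}.

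For (b) take $S=\{a,b\}$, with any $b\neq a$ in the second case. The difference $X(A)-X(A')$ is an odd function of $\zeta$. It involves only the pairs $au,bu$ with $A_{au}+A'_{au}>0$, and hence at most $4d_a$ signs. A trail has at most two edges touching $S$, so each sign changes the difference by at most $4$. For independent signs, the bounded differences inequality gives the tail bound $2e^{-x^2/(32d_a)}$. The vector $B\zeta$ takes at most $n^2$ values, so $Q_0(B\zeta=0)\ge1/(4n^2)$ by Lemma~\ref{mode}. Conditioning costs a factor $4n^2$, and passing from two copies to the median costs a factor $2$.
\end{proof}

Write $\Lambda(t)=\log\E e^{\ip t{A-\mu}}$ and $\sigma^2(t)=\sum_{i<j}t_{ij}^2\mu_{ij}(1-\mu_{ij})$.

\begin{lemma}\label{crude}
If $A$ is degree-constrained, $t$ is supported on $S$ and $\|t\|_\infty\le1/4$, then $\Lambda(t)\le4\sigma^2(t)+7s$.
\end{lemma}

\begin{proof}
Let $\Xi<\infty$ be the maximum of $\Lambda(t)-4\sigma^2(t)$ over such $t$. Jensen's inequality and Lemma~\ref{two}(a) give
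\[
e^{\Lambda(t)}\le26^s\,\E e^{\frac12\sum t_{ij}^2(A_{ij}-A'_{ij})^2}\le26^s\Big(\E e^{\sum t_{ij}^2(A_{ij}-\mu_{ij})^2}\Big)^2 .
\]
We have $(A_{ij}-\mu_{ij})^2=\mu_{ij}(1-\mu_{ij})+(1-2\mu_{ij})(A_{ij}-\mu_{ij})$. Put $t'_{ij}=4t_{ij}^2(1-2\mu_{ij})$, so that $|t'_{ij}|\le|t_{ij}|$. Convexity gives $2\Lambda(t'/4)\le\Lambda(t')/2$, and hence
\[
\Lambda(t)\le s\log26+2\sigma^2(t)+2\Lambda(t'/4)\le s\log26+4\sigma^2(t)+\Xi/2 .
\]
Therefore $\Xi\le2s\log26\le7s$.
\end{proof}

We now amplify the two-copy bound. The idea is that repeated recombination drives a law towards the product of its marginals \citep{geiringer}.

\begin{proof}[Proof of Theorem~\ref{copies}]
For $L=2$, write $\ip t{A^1}=\ip t{\bar A}+\ip{t/2}{A^1-A^2}$. Apply Lemma~\ref{two}(a) and the identity $e^{u/2}\cosh(u/2)=(1+e^u)/2$.

In general put $F(q)=e^{\Phi_q(t)}$, which is a product of positive affine functions of the $q_{ij}$. Let $aA^l+Y$ be a convex combination of the copies, where $Y$ involves neither $A^l$ nor $A^k$. For $q$ with entries in $[0,1]$ we have $F(aq+Y)=F(Y)e^{\Phi_q(t')}$. Here $t'$ depends on $Y$, is supported on $S$ and has $\|t'\|_\infty\le\gamma$. Condition on $A^l+A^k$ and on the other copies, which together determine $\bar A$. The case $L=2$ gives
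\[
\E\{F(aA^l+Y)\mid\bar A\}\le\{25\cosh(\gamma/2)\}^s\,\E\{F(\tfrac a2A^l+\tfrac a2A^k+Y)\mid\bar A\}.
\]
Starting from $F(A^1)=e^{\ip t{A^1}}$, we reach $F(\bar A)$ after $L-1$ such halvings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{chernoff}]
Let $h=t/(1+\eps)$, and let $L$ be the smallest power of two that is at least $8e^{3\gamma}/\eps$. By concavity, $\Phi_{\bar A}(h)\le\Phi_\mu(h)+\ip\tau{\bar A-\mu}$, where
\[
\tau_{ij}=\frac{e^{h_{ij}}-1}{1-\mu_{ij}+\mu_{ij}e^{h_{ij}}},\qquad|\tau_{ij}|\le e^{|h_{ij}|}-1\le e^\gamma\min(1,|h_{ij}|).
\]
Note that $\log\{25\cosh(\gamma/2)\}\le4+\gamma$. Theorem~\ref{copies} and Lemma~\ref{crude} give
\begin{align*}
\log\E e^{\ip hA}&\le\Phi_\mu(h)+L\Lambda(\tau/L)+(4+\gamma)Ls\\
&\le\Phi_\mu(h)+\tfrac12\eps e^{-\gamma}\sigma^2(h)+C_\gamma s/\eps .
\end{align*}
The function $\lambda\mapsto\Phi_\mu(\lambda t)$ vanishes at $0$ and has second derivative at least $e^{-\gamma}\sigma^2(t)$ on $[0,1]$. At $\lambda=1/(1+\eps)$ we have $\lambda(1-\lambda)=\eps\lambda^2$. Strong convexity therefore gives $\Phi_\mu(h)+\frac12\eps e^{-\gamma}\sigma^2(h)\le\Phi_\mu(t)/(1+\eps)$.
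\end{proof}

\begin{proof}[Proof of Theorem~\ref{level}]
(a) Given $\bar A$, the score $\ell(S)$ is an increasing function of $E(S)$. Take the smallest value of $E(S)$ at which $\ell(S)\ge y$, and apply Markov's inequality with the maximizing $u$ at that value. Theorem~\ref{copies} gives $\Pb(\ell(S)\ge y)\le e^{(4+\gamma)(L-1)s-y}$. For $L=\infty$, Theorem~\ref{chernoff} gives $\Pb(\ell(S)\ge(1+\eps)y)\le e^{C_\gamma s/\eps-y}$ in the same way. In both cases $\Pb(\Psi(S)>x)\le(s/n)^se^{-2s-x}$. Sum over $S$, using $\binom ns\le(en/s)^s$.

(b) Given $A+A'$, the sum $r+b$ is fixed. For $0<z\le r+b$, Lemma~\ref{two}(a) with $h=z\one_S/(r+b)$ gives $\Pb(r-b\ge z\mid A+A')\le39^se^{-z^2/\{2(r+b)\}}$. The union bound is at most $\alpha\sum_{s\ge1}(39e^{-5})^s<\alpha$.

(c) Put $y=s\log(en/s)\ge\max\{s,\log(en)\}$ and $u=\{y/V(S)\}^{1/2}$. The claim is trivial if $u>1/4$. Otherwise Lemma~\ref{crude} gives $\Lambda(\pm u\one_S)\le2u^2V(S)+7s\le9y$. So $|E(S)-\E E(S)|>12uV(S)$ has probability at most $2e^{-3y}$. There are at most $e^y$ sets of size $s$, and $2n(en)^{-2}\le1/n$.
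\end{proof}

For Theorem~\ref{power} we have no formula for $\mu$. We show instead that the degrees carry a vanishing fraction of the information about the community.

\begin{lemma}\label{reroute}
Let $K=1$, $C=G_1$ and $v=v(C)$. Assume that $|C|=o(v)$ and that the condition of Theorem~\ref{power} on degree classes holds. Then, uniformly over functions $0\le\phi\le1$,
\[
\E\phi(D)\le o(1)+e^{o(v)}\,\E_0\phi(D).
\]
\end{lemma}

\begin{proof}
Put $R_a=V_a\setminus C$, $r_a=|R_a|$ and $k_a=|V_a\cap C|$. A pair with ends in $V_a$ and $V_b$ has \emph{type} $\{a,b\}$, and satisfies $p_{ij}(1-p_{ij})\asymp w:=2^{-|a+b|}$. Call it \emph{marked} if it is an edge and $a+b\le0$, or a non-edge and $a+b>0$. It is marked with probability $\asymp w$ and unmarked with probability $\asymp1$. Call the type \emph{light} if $\min(k_a,k_b)w\le1/\log n$, and \emph{heavy} otherwise. Up to a constant, the light pairs contribute to $v$ at most
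\[
\sum_ak_a\sum_b\min\{1/\log n,\;n2^{-|a+b|}\}=O(|C|)=o(v).
\]

By monotone coupling, the graph inside $C$ is a disjoint union $G^-\cup F$. Here $F$ consists of heavy pairs, and $G^-$ has the null law on heavy pairs and the true law on light pairs. Pairs lie in $F$ independently, with probabilities at most $e^\gamma p_{ij}(1-p_{ij})$. The log likelihood ratio of $G^-$ against the null has mean and variance $o(v)$. So with probability $1-o(1)$ this log ratio is $o(v)$ and $|F|=O(v)$. Let $H$ be the graph on the pairs not inside $C$. It has the null law and is independent of $(G^-,F)$. We replace the edges of $F$ by changes to $H$.

Let $i\in C\cap V_a$ and $j\in C\cap V_b$ form a heavy pair. A \emph{move} for $ij$ takes distinct $x\in R_b$ and $y\in R_a$ with $xy\in H$ and $ix,jy\notin H$. It deletes $xy$ and adds $ix$ and $jy$. This raises the degrees of $i$ and $j$ by one, preserves the other degrees, and multiplies $\Pb_0(H)$ by $\theta_i\theta_j$. Let $f_{ij}$ be the null expectation of the number of available moves. Term by term, the expected number of available inverse moves is $\theta_i\theta_jf_{ij}$. One of these two numbers counts the paths $i,x,y,j$ in which only the middle pair is marked, and has mean $\asymp r_ar_bw$. The other counts those in which only the outer pairs are marked, and has mean $\asymp r_ar_bw^2$.

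For heavy types, $r_aw/\log n\to\infty$ and $k_a=o(r_a)$, and likewise for $b$. If $\xi\to0$ slowly enough, Chernoff and union bounds give the following for all heavy types, with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] Each node of $V_a$ has $O(r_bw)$ marked pairs to $R_b$. Each node of $R_a$ has at most $\xi^2r_bw$ marked pairs to $C\cap V_b$. Each node of $C\cap V_a$ has at most $\xi^2r_bw$ edges of $F$ to $V_b$.
\item[(ii)] For each heavy $ij\subset C$, both path counts are $1+o(1)$ times their means.
\end{enumerate}
For (ii), apply the Chernoff bound to the pairs $xy$ given the others, then to the pairs $jy$ for each $x$, and then to the pairs $ix$.

On this event go through $F$ in a fixed order, making one move for each edge. Choose the move uniformly, but avoid any node of $R_b$ already used $\xi r_aw$ or more times for type $\{a,b\}$, and likewise with $a,b$ exchanged. Moves of different types change disjoint sets of pairs. At each node of $V_a$, only $O(\xi r_bw)$ pairs to $V_b$ ever change. Together with (i), this shows that both path counts change by a relative $O(\xi)$. So (ii) persists.

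The avoidance rule excludes only an $O(\xi)$ fraction of the moves. If $a+b\le0$, at most $\xi^2r_ar_bw$ moves of this type are made. Hence $O(\xi r_b)$ nodes of $R_b$ are avoided, each lying in $O(r_aw)$ available moves, and similarly for $R_a$. If $a+b>0$, each use of a node removes a marked pair between it and $C$, and no such pair is created. By (i), no node is then avoided.

Fix $(G^-,F)$ and a final graph $H'$. On the events above, a trajectory ending at $H'$ has probability at most $\Pb_0(H')\prod_{ij\in F}\{(1+o(1))/(\theta_i\theta_jf_{ij})\}$. Counting backwards, there are at most $\prod_{ij\in F}(1+o(1))\theta_i\theta_jf_{ij}$ such trajectories. Outside an event of probability $o(1)$, the law of $G^-\cup H'$ is therefore at most $e^{o(v)}\Pb_0$. This graph has the same degrees as $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
Put $S=G_1$, $g=g_1$ and $v=v(S)$. Let $\tau_{ij}=(e^g-1)/(1-p_{ij}+p_{ij}e^g)$ inside $S$, and $\tau_{ij}=0$ elsewhere. Taking $u=g$ in (\ref{ell}) and using concavity in $\bar A$ gives
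\begin{equation}\label{lower}
\ell(S)\ge I(S)-\frac{\ip\tau{P-p}}L+\Big\langle g\one_S-\frac\tau L,\,A-P\Big\rangle-\frac1L\sum_{l\ge2}\ip\tau{A^l-p}.
\end{equation}
For $L=\infty$ the last term is replaced by $-\ip\tau{\mu-p}$.

The function $\varphi(u)=\Phi_p(u\one_S)$ has $e^{-\gamma}v\le\varphi''\le e^\gamma v$ on $[0,\gamma]$, and $I(S)=\int_0^gu\varphi''(u)\,du$. Hence $I(S)\asymp v$ and $I(S)\ge g^2e^{-\gamma}v/2$. As $s=o(n)$, condition (\ref{thr}) gives $s=o(v)$. Inside $S$ we have $P_{ij}-p_{ij}=\tau_{ij}p_{ij}(1-p_{ij})$ and $\tau_{ij}\le ge^\gamma$. So the second term of (\ref{lower}) is at least $-2e^{3\gamma}I(S)/L\ge-\eps I(S)/4$. The third term is centred with variance $O(v)$.

Under $\Pb_0$ each $A^l$ has law $\Pb_0$. For each $c>0$, the Chernoff bound gives $\Pb_0(\ip\tau{A^l-p}>cv)\le e^{-c'v}$ with $c'>0$. The same bound holds for $\mu=\E_0(A\mid D)$ by Jensen's inequality. By Lemma~\ref{reroute}, applied to their conditional probabilities given $D$, these events have probability $o(1)$ under the true law. Thus $\ell(S)\ge(1-\eps/4-o_P(1))I(S)$. Since $(1-\eps/4)(1+2\eps)>1+\eps$ and $\log(n/s)\to\infty$, the result follows.
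\end{proof}

The last lemma identifies $\mu$ under (B1) and (B2). Estimates of this kind appear under other conditions in \citet{go} and \citet{im}. The proof uses switchings and the neighbourhood exchange of \citet{verhelst}, and its last step resembles the contraction argument of \citet{cds}.

\begin{lemma}\label{means}
Assume (B1) and (B2). Let $d_i=(1+o(1))m_i$ uniformly in $i$, and let $\Pb_0(D=d)\ge e^{-o(\Theta^2)}$. For the uniform graph with degrees $d$, we have $\mu_{ij}/(1-\mu_{ij})=(1+o(1))\theta_i\theta_j$ uniformly in $i\ne j$.
\end{lemma}

\begin{proof}
Constants may depend on $\delta$. Let $\theta_1$ be the largest parameter, so that $m_1$ is the largest $m_i$. We have $m_i\asymp\theta_i\Theta$ and $n\log n\ll\Theta^2=O(n^2)$. It follows that $\theta_1=o(\Theta)$ and that every $\theta_i$ lies between $c/n$ and $O(n)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
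\sum_{j\ne i}p_{ij}(1-p_{ij})\ge m_i^2/(\theta_i\Theta)\ge\delta m_i .
\end{equation}
Let $R=\{j:\theta_1\theta_j\le8/\delta^2\}$. Then $|V\setminus R|\le\delta m_1/8$, and $p_{ij}(1-p_{ij})\asymp\theta_i\theta_j$ whenever $j\in R$.

\emph{Step 1: many edges avoid any two small sets.} Call $T$ small if $|T|\le(1+\delta/2)m_1$. Consider $\sum_{j\notin T}p_{1j}$ and $\sum_{j\in T}(1-p_{1j})$, both over $j\ne1$. Their total is at least $\delta m_1$ by (\ref{var}), and the second exceeds the first by at most $\delta m_1/2$. So the first is at least $\delta m_1/4$, which gives $\theta(R\setminus T)\ge\delta^2\Theta/8$.

Call a graph good if, for all small $T,T'$, it has at least $c_1\Theta^2$ ordered edges $(x,y)$ with $x\notin T$ and $y\notin T'$. For small $c_1$, the Chernoff bound gives $\Pb_0(\text{not good})\le4^ne^{-c\Theta^2}$. By the hypothesis on $\Pb_0(D=d)$, the uniform graph is good with probability $1-n^{-\omega(1)}$. All probabilities below refer to the uniform graph.

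\emph{Step 2: neighbourhoods differ.} Take a good graph with $X_{ba}=k\le\delta d_b/4$. Choose a common neighbour $u$ of $a$ and $b$, in at least $d_b-k-1$ ways. Choose an ordered edge $(x,y)$ with $x$ outside the closed neighbourhoods of $a$ and $b$, and $y$ outside that of $u$, in at least $c_1\Theta^2$ ways. Replacing $bu,xy$ by $bx,uy$ preserves the degrees and makes $X_{ba}=k+1$. Each resulting graph arises in at most $2(k+1)\Theta^2$ ways. For a small $c_2>0$ and all $k\le2c_2d_b$, this gives
\[
\Pb(X_{ba}=k)\le\tfrac12\Pb(X_{ba}=k+1)+n^{-\omega(1)} .
\]
Iterating shows that $\operatorname{med}X_{ba}\asymp d_b$. By Lemma~\ref{two}(b) and (B2), $X_{ba}$ is $1+o(1)$ times its median with probability $1-n^{-\omega(1)}$.

\emph{Step 3: exchange ratios.} Put $r_{ab}=\operatorname{med}X_{ab}/\operatorname{med}X_{ba}\asymp\theta_a/\theta_b$. Write $\simeq$ for equality up to a factor $1+o(1)$ and an additive $n^{-\omega(1)}$. Condition on the pairs not touching $a$ or $b$, on $A_{ab}$, and on all sums $A_{ua}+A_{ub}$. The nodes adjacent to exactly one of $a,b$ are then split uniformly into groups of sizes $X_{ab}$ and $X_{ba}$. So for $u\ne a,b$, and any event $\mathcal E$ determined by the pairs not touching $a$ or $b$,
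\begin{equation}\label{trade}
\Pb(\mathcal E,A_{ua}=1,A_{ub}=0)\simeq r_{ab}\,\Pb(\mathcal E,A_{ua}=0,A_{ub}=1).
\end{equation}
Let $a,b,c$ be distinct. By Step 2 there is another node $u$ for which $(A_{ua},A_{ub},A_{uc})$ equals one of $(1,0,0)$ and $(1,0,1)$ with probability at least $1/n$. Apply (\ref{trade}) three times, moving the exceptional entry of that pattern around the three positions and back. This gives $r_{ab}r_{bc}r_{ca}=1+o(1)$. With $y_1=\theta_1$ and $y_a=\theta_1r_{a1}\asymp\theta_a$, we obtain $r_{ab}=(1+o(1))y_a/y_b$.

\emph{Step 4: the odds factorize.} Fix $u$. Choose $z_u$ so that the numbers $q_b=z_uy_b/(1+z_uy_b)$, $b\ne u$, sum to $d_u$. Then $z_u\asymp\theta_u$. Indeed $d_u\le z_u\sum_by_b$, while by (\ref{var}) odds of $2\theta_u\theta_b$ would give a sum of at least $(1+\delta/2)m_u>d_u$. Since $u$ has degree $d_u$,
\[
Y:=\sum_bq_b(1-A_{ub})=\sum_b(1-q_b)A_{ub}\ge\tfrac12\sum_bq_b(1-q_b)\ge c\,d_u .
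\]
Take $\mathcal E$ to be the sure event in (\ref{trade}), multiply by $q_b$ and sum over $b$. This gives $\E(A_{ua}Y)\simeq z_uy_a\E\{(1-A_{ua})Y\}$. By Lemma~\ref{two}(b), $Y$ is concentrated, so $\mu_{ua}\simeq z_uy_a(1-\mu_{ua})$. The additive error is negligible because $z_uy_a$ and its inverse are polynomially bounded. By symmetry, the odds of $ua$ are $(1+o(1))\theta_u\theta_ae^{h_u+h_a}$, where $\theta_ue^{h_u}=(z_uy_u)^{1/2}$ and $h_u=O(1)$.

\emph{Step 5: the factors are correct.} We have $\sum_j(\mu_{ij}-p_{ij})=o(m_i)$. By the mean value theorem, $\sum_{j\ne i}w_{ij}(h_i+h_j)=o(m_i)$ for some $w_{ij}\asymp p_{ij}(1-p_{ij})$. Let $M=\max_j|h_j|$. Changing the sign of $h$ in this linear system if necessary, assume $h_i=M$. All terms in row $i$ are nonnegative, so $\sum_{j\in R\setminus\{i\}}\theta_j(M+h_j)=o(\Theta)$. Hence $h_k=-M+o(1)$ for some $k$. Row $k$ now gives $\sum_{j\in R\setminus\{k\}}\theta_j(M-h_j)=o(\Theta)$. Adding the two relations shows that $M=o(1)$.
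\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
The expected degree of $i$ exceeds $m_i$ by at most $e^\gamma\theta_i\max_k\theta(G_k)=o(m_i)$, and degrees concentrate by (B2). The expected number of edges inside communities is $o(\Theta^2)$. So the likelihood ratio against $\Pb_0$ is at most $e^{o(\Theta^2)}$ with probability $1-o(1)$. There are at most $n^n=e^{o(\Theta^2)}$ degree sequences. Hence $D$ satisfies the hypotheses of Lemma~\ref{means} on an event $\mathcal G$ of probability $1-o(1)$. On $\mathcal G$, we have $|\mu_{ij}-p_{ij}|=o(p_{ij}(1-p_{ij}))$ uniformly.

(a) Fix $u\in[\gamma_0,\gamma]$ and put $\rho=(1+\eps)^{-1/2}$. For $x\in\{0,1\}^L$ with average $\bar x$, define
\[
f(x)=\frac{e^{ux_1}}{1-\bar x+\bar xe^u}\in[e^{-\gamma},e^\gamma].
\]
Let $F(q,q')=\E f^\rho$, where the $x_l$ are independent, $x_1\sim\mathrm{Ber}(q)$, and $x_l\sim\mathrm{Ber}(q')$ for $l\ge2$. The function $F$ is affine in $q$ with slope at most $e^\gamma$, and Lipschitz in $q'$. When $q=q'$, exchangeability gives $\E f=1$. The quantity $1+\rho(f-1)-f^\rho$ is nonnegative, and it is at least some $c=c(L,\eps,\gamma_0)>0$ when $x_1=0$ and $x_2=1$. So $F(q,q)\le1-cq(1-q)$, and
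\[
F(P_{ij},p_{ij})\le1-c\,p_{ij}(1-p_{ij})+e^\gamma(P_{ij}-p_{ij}).
\]
Take $c_0=ce^{-2\gamma}/2$. Since $P_{ij}-p_{ij}\le e^\gamma p_{ij}(1-p_{ij})$, a $c_0$-false set has $\prod_{ij\subset S}F(P_{ij},p_{ij})\le e^{-cv(S)/2}$.

Theorem~\ref{chernoff}, with $1/\rho$ in place of $1+\eps$, says that
\[
\E\prod_{ij\subset S}\psi_{ij}(A_{ij})^\rho\le e^{C's}\prod_{ij\subset S}\{\E\psi_{ij}(A_{ij})\}^\rho,\qquad C'=\frac{C_\gamma}{1/\rho-1},
\]
for degree-constrained $A$ and positive $\psi_{ij}$ with $|\log\{\psi_{ij}(1)/\psi_{ij}(0)\}|\le\gamma$. Condition on the observed graph and apply this to $A^L,\dots,A^2$ in turn, starting from $\psi_{ij}=f^\rho$. The bound on the ratios is preserved by averaging. Writing $\ell_u(S)=uE(S)-\Phi_{\bar A}(u\one_S)$, we obtain
\[
\E\big(e^{\ell_u(S)/(1+\eps)}\mid A\big)\le e^{LC's}\prod_{ij\subset S}F(A_{ij},\mu_{ij})^\rho .
\]
On $\mathcal G$, replacing $\mu$ by $p$ costs a factor $e^{o(v(S))}$. The observed edges are independent, so Jensen's inequality gives $\E(\one_{\mathcal G}e^{\ell_u(S)/(1+\eps)})\le e^{LC's}$ for all $c_0$-false sets when $n$ is large.

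The function $\ell_u(S)$ is $s^2$-Lipschitz in $u$. Its maximum is therefore within $1$ of its maximum over a grid of at most $\gamma s^2+2$ points. For a suitable $\eta_0$, it follows that $\E(\one_{\mathcal G}e^{\ell(S)/(1+\eps)})\le e^{(\eta_0-2)s}$. Markov's inequality and the union bound show that, with probability at least $1-\alpha-o(1)$, no $c_0$-false set passes.

(b) Let $G_k$ satisfy (\ref{thr}), and put $v=v(G_k)\asymp I(G_k)$. Since $v\le|G_k|^2$ and $|G_k|=o(n)$, condition (\ref{thr}) forces $|G_k|\to\infty$. It then gives $|G_k|+\log n=o(v)$. It also shows that only $e^{o(v)}$ sets approximate $G_k$.

Let $S$ be one of these sets and take $g=g_k$. Inequality (\ref{lower}) holds with $\ip{g\one_S}P-\Phi_p(g\one_S)$ in place of $I(S)$. Each pair contributes $O(p_{ij}(1-p_{ij}))$ to the first two terms. Their sum is thus within $o(v)$ of its value at $G_k$, and so is at least $(1-\eps/4-o(1))I(G_k)$. Fix $c>0$. By the Chernoff bound, the third term is below $-cv$ with probability at most $e^{-c'v}$. On $\mathcal G$ we have $\ip\tau{A^l-p}=\ip\tau{A^l-\mu}+o(v)$. By Lemma~\ref{crude}, applied to a small multiple of $\tau$, this exceeds $cv$ with conditional probability at most $e^{7s-c'v}$. These bounds sum to $o(1)$ over all such $S$ and all $k$. For small $c$, the conclusion follows as in the proof of Theorem~\ref{power}.
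\end{proof}

\end{document}
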